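# The Complexity of Constrained Riemannian Optimization from Random Duels

Claude

*Autonomous unpublished manuscript*

## Abstract

A random duel compares the objective at two opposite perturbations of a point, along a uniformly random tangent direction. Ren, Roy and Ma used this feedback for constrained geodesically convex optimization, and stated a curvature-free bound of $O(d/\epsilon^2)$ duels for their Frank–Wolfe method RDFW. We determine the best possible curvature-free bound. Consider Hadamard manifolds of dimension $d\ge3$, $L$-smooth convex objectives with gradient bound $G$, and feasible sets of diameter $\mathfrak D$. For small $\epsilon$, the worst-case number of random duels is $\Theta(dLG\mathfrak D^3/\epsilon^2)$. The hard instances have a boundary minimizer and curvature that grows as $\epsilon\to0$. For $d\ge5$, RDFW itself needs $\Omega(d/\epsilon^3)$ duels on such instances, so its stated guarantee fails. Replacing its averaged direction estimate by a consistent one makes it optimal. Under a fixed curvature bound we obtain the rate $\widetilde O(1/\epsilon)$ with a larger power of $d$. In Euclidean space that power is $3/2$, and it is necessary, up to logarithms, when $L\mathfrak D^2/\epsilon\ge2^{d^2}$.

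## 1 Introduction

In preference-based learning, the objective is observed only through statements that one decision is better than another. Ren, Roy and Ma (2026) studied this feedback for the problem

$$\min_{x\in\mathcal X\subseteq\mathcal M}f(x),\tag{1}$$

where $\mathcal M$ is a $d$-dimensional Riemannian manifold. We write $x^*$ for a minimizer and $f^*=f(x^*)$. The comparison oracle $\mathcal Q_f(x,y)$ returns $1$ if $f(x)>f(y)$ and $-1$ otherwise. Their algorithms are driven by the estimator

$$h_\nu(x)=\mathcal Q_f\big(\mathrm{Exp}_x(\nu u),\mathrm{Exp}_x(-\nu u)\big)\,u,\tag{2}$$

where $u$ is a uniformly random unit tangent vector. We call one evaluation of (2) a *random duel*. We ask how many random duels are needed to solve (1) when the answers may be processed in any way.

### 1.1 Review of Dueling Optimization and Lower Bounds

Saha et al. (2021) analyzed the Euclidean form of (2) for unconstrained problems. Ren et al. (2026) proposed two constrained methods. The projected method RDNGD has a stated complexity of $O(d/\epsilon)$ times a curvature factor. The method RDFW builds on Weber & Sra (2023) and has a stated complexity of $O(d/\epsilon^2)$ with no curvature factor. That paper gives no lower bounds.

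If the algorithm chooses the comparison directions, $O(d\log(1/\delta))$ comparisons determine the gradient direction to accuracy $\delta$ (Tao et al.). Unconstrained smooth convex problems in $\mathbb R^d$ then need only $\widetilde O(d/\sqrt\epsilon)$ comparisons (Richtárik & Mahran, 2026). Jamieson et al. (2012) proved lower bounds for noisy comparisons. Our comparisons are exact, and the difficulty comes from the random directions.

Estimating a direction from random duels amounts to learning a halfspace under the uniform distribution. This takes $\Theta(d/\delta)$ samples (Long, 1995; 2003; Balcan & Long, 2013), which accounts for $d/\epsilon$ duels on linear objectives. Our lower bounds show that optimization costs more. The first uses the hyperbolic volume argument of Hamilton & Moitra (2021) and Criscitiello & Boumal (2022).

### 1.2 Motivating Example

**Size and shape of a covariance matrix.** With the affine-invariant metric, the $2\times2$ positive definite matrices form the product of a line and a hyperbolic plane. The line records the log-determinant, and the plane records the shape.

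Suppose a user strongly prefers a small determinant and mildly prefers one unknown shape, and that the determinant is constrained from below. Nearly every random duel is then decided by the determinant, even at the optimum. Only rare duels say anything about the shape, while negative curvature leaves exponentially many shapes to distinguish. We show that these two costs multiply.

### 1.3 Contributions

- **Optimal curvature-free complexity.** For methods using random duels on Hadamard manifolds, we prove matching bounds in every dimension $d\ge3$. They cover convex and strongly convex objectives and lose no logarithms (Corollary 4.3).
- **Counterexamples for RDNGD and RDFW.** The convex guarantees in Theorems 3.7 and 4.1 of Ren et al. fail for boundary minimizers. No choice of step sizes, batch sizes or radii restores them (Theorem 3.2).
- **Bounded curvature.** We obtain the rate $\widetilde O(1/\epsilon)$ with a polynomial dimension factor. We also show that random duels alone cannot achieve $O(d/\epsilon)$ for all $d$ and $\epsilon$, even in $\mathbb R^d$ (Section 5).

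**Table 1.** Number of random duels for $L=G=\mathfrak D=1$ and small $\epsilon$. The curvature factor $\bar\zeta$ is defined in (3).

| Method | Setting | Upper bound | Lower bound |
|---|---|---|---|
| RDNGD | $\mathbb R^d$, $d\ge C\log(1/\epsilon)$ | – | $\Omega(d\epsilon^{-2})$ |
| RDFW | no curvature bound, $d\ge5$ | $O(d\epsilon^{-3})$ | $\Omega(d\epsilon^{-3})$ |
| best possible | no curvature bound | $O(d\epsilon^{-2})$ | $\Omega(d\epsilon^{-2})$ |
| best possible | same, $\alpha$-strongly convex | $O(d\alpha^{-3/2}\epsilon^{-1/2})$ | $\Omega(d\alpha^{-3/2}\epsilon^{-1/2})$ |
| best possible | $\bar\zeta\le1/(288\epsilon)$ | $\widetilde O(d^{5/2}\bar\zeta\epsilon^{-1})$ | $\Omega(d\bar\zeta\epsilon^{-1})$ |
| best possible | $\mathbb R^d$ | $\widetilde O(d^{3/2}\epsilon^{-1})$ | $\Omega((d/\log d)^{3/2}\epsilon^{-1})$ if $\epsilon\le2^{-d^2}$ |

## 2 Preliminaries

A Hadamard manifold is complete, simply connected and nonpositively curved. For $\kappa\le0$, let $\mathbb H^n_\kappa$ be the $n$-dimensional one of constant curvature $\kappa$, so that $\mathbb H_0^n=\mathbb R^n$. Convexity always means geodesic convexity. A function is $L$-smooth if its gradient is $L$-Lipschitz under parallel transport. This implies

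$$|f(\mathrm{Exp}_xv)-f(x)-\langle\operatorname{grad}f(x),v\rangle|\le\tfrac L2\|v\|^2.$$

The letters $c,C$ denote positive universal constants that may change between lines.

**Assumption 2.1.** $\mathcal M$ is a Hadamard manifold of dimension $d\ge3$. The set $\mathcal X$ is compact and convex, with diameter at most $\mathfrak D$. The function $f$ is convex and $L$-smooth on $\mathcal M$, and $\|\operatorname{grad}f\|\le G$ within distance $\mathfrak D$ of $\mathcal X$.

Given an accuracy $\epsilon$ and a sectional curvature lower bound $\kappa$, we set

$$A=\frac{L\mathfrak D^2}{\epsilon},\qquad\Gamma=\frac{G\mathfrak D}{\epsilon},\qquad\bar\zeta=\frac{\sqrt{|\kappa|}\,\mathfrak D}{\tanh(\sqrt{|\kappa|}\,\mathfrak D)},\tag{3}$$

with $\bar\zeta=1$ when $\kappa=0$.

**Definition 2.2 (Random-duel method).** The method knows $\mathcal M$, $\mathcal X$ and all parameters. It may use randomness and unlimited computation. In each of at most $N$ rounds, it chooses any $x\in\mathcal M$ and $\nu>0$ as measurable functions of the history. It then observes a fresh direction $u$ and the answer in (2). Finally it outputs $\hat x\in\mathcal X$. It *solves* an instance if $f(\hat x)-f^*\le\epsilon$ with probability at least $2/3$.

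## 3 Lower Bounds for Random Duels

Our first theorem allows two additional resources. The method may make $N'$ comparisons between points of its choice. It may also output a list of $\ell$ points, of which the best is selected for free. The list covers the best-iterate rule of RDNGD.

**Theorem 3.1.** *Let $d\ge3$ and $\Gamma\ge768$, and let $\kappa\le0$ satisfy $\bar\zeta\le A/288$. On $\mathcal M=\mathbb R\times\mathbb H_\kappa^{d-1}$ there are a set $\mathcal X$ and a family of objectives satisfying Assumption 2.1 such that every method solving all of them has*

$$\frac N\Gamma+N'+\log\ell\ \ge\ c\,d\bar\zeta.$$

*In particular, a random-duel method needs $N\ge c\,d\bar\zeta\Gamma$. The objectives are $288\epsilon/\mathfrak D^2$-strongly convex on $\mathcal X$.*

We next turn to the two algorithms of Ren et al. Let $\bar h_k$ be the average of $M_k\ge1$ independent copies of $h_{\nu_k}(x_k)$, and let $\mathcal P_{\mathcal X}$ be the projection onto $\mathcal X$. RDNGD sets

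$$x_{k+1}=\mathcal P_{\mathcal X}(\mathrm{Exp}_{x_k}(-\eta_k\bar h_k))$$

and returns its best iterate. RDFW sets

$$z_k\in\arg\min_{z\in\mathcal X}\langle\bar h_k,\mathrm{Log}_{x_k}z\rangle,\qquad x_{k+1}=\mathrm{Exp}_{x_k}(s_k\mathrm{Log}_{x_k}z_k)$$

and returns its last iterate. On a product set, we break ties for $z_k$ separately in each factor.

**Theorem 3.2.** *Let $d\ge5$, $\Gamma\ge768$ and $\bar\zeta\le A/288$. On $\mathbb R^3\times\mathbb H_\kappa^{d-3}$ there is a family of instances satisfying Assumption 2.1, all with the same $\mathcal X$, $x_0$, $\operatorname{dist}(x_0,x^*)$ and $f(x_0)-f^*$, for which the following holds. For any prescribed step sizes, batch sizes and radii:*

*(i) RDFW needs at least $c\,d\bar\zeta\Gamma^2$ duels to solve every instance.*

*(ii) The same holds for RDNGD if $d\bar\zeta\ge C\log\Gamma$.*

**Remark 3.3.** Take $L=G=\mathfrak D=1$. With $\bar\zeta=A/288$, part (i) gives $\Omega(d/\epsilon^3)$. With $\kappa=0$, part (ii) gives $\Omega(d/\epsilon^2)$. By Markov's inequality, these contradict Theorems 4.1 and 3.7 of Ren et al.

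The gap is in their Lemmas B.5 and B.6, which use $f^*\le f(\mathrm{Exp}_x(-\operatorname{grad}f(x)/L))$. This holds when $x^*$ is also an unconstrained minimizer. It can fail otherwise, because the point on the right may be infeasible. Lemma A.3 gives a replacement. Our examples do not concern their nonconvex theorem, or their strongly convex theorem, which assumes an interior minimizer.

## 4 An Optimal Dueling Frank–Wolfe Method

Averaging $M$ duels estimates the gradient direction with error of order $\sqrt{d/M}$. A vector that agrees with all the answers has error of order $d/M$.

Given independent copies $h_1,\dots,h_M$ of $h_\nu(x)$, let

$$\mathcal C=\{v\in\mathrm T_x\mathcal M:\langle v,h_j\rangle>0\text{ for all }j\}.$$

The *consistent estimator* $\hat w$ is a uniformly random unit vector of $\mathcal C$. If $\mathcal C$ is empty, it is a uniformly random unit tangent vector. Part (i) of the next lemma adapts the known halfspace bound to duels.

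**Lemma 4.1.** *Let $f$ be $L$-smooth and $g=\operatorname{grad}f(x)$.*

*(i) We have $\mathbb E\big\|g-\|g\|\hat w\big\|\le Cd\|g\|/M+M\sqrt d\,L\nu$.*

*(ii) Let $\|g\|\le G$ and $0<\delta\le1/3$. Fix $v$ with $\|v\|\le3\mathfrak D$ and $\langle g,v\rangle\le-\eta<0$. Then $\mathbb P(\langle\hat w,v\rangle\ge0)\le\delta$ whenever*

$$M\ge C\Big(d+\frac{\sqrt d\,G\mathfrak D}{\eta}\Big)\log^{3/2}\frac1\delta,\qquad\nu\le\frac{\delta\eta}{5M\sqrt d\,L\mathfrak D}.$$

> **Algorithm 1: RDFW with the consistent estimator**
>
> **Input:** $x_0\in\mathcal X$, $T$, $M$, $\nu$. For $k=0,\dots,T-1$:
> 1. Compute $\hat w_k$ from $M$ random duels at $x_k$.
> 2. Choose $z_k\in\arg\min_{z\in\mathcal X}\langle\hat w_k,\mathrm{Log}_{x_k}z\rangle$.
> 3. Set $x_{k+1}=\mathrm{Exp}_{x_k}(s_k\mathrm{Log}_{x_k}z_k)$, where $s_k=2/(k+2)$.
>
> **Return** $x_T$.

The analysis of this algorithm holds for any unit vector of $\mathcal C$, so step 1 can be done by linear programming.

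**Theorem 4.2.** *Suppose Assumption 2.1 holds and $A,\Gamma\ge1$. Let $G_*$ be a known bound on $\|\operatorname{grad}f(x^*)\|$, for example $G$. Set*

$$T=\lceil6A\rceil,\qquad M=\Big\lceil Cd\min\Big\{\Gamma,\ \frac{G_*\mathfrak D}{\epsilon}+\sqrt A\Big\}\Big\rceil,\qquad\nu=\frac{\epsilon}{16M\sqrt d\,L\mathfrak D}.$$

*Then Algorithm 1 satisfies $\mathbb Ef(x_T)-f^*\le\epsilon$. It uses $O(dA\Gamma)$ duels, and $O(dA^{3/2})$ duels when $G_*=0$.*

Thus the new estimator also improves $d/\epsilon^2$ to $d/\epsilon^{3/2}$ for interior minimizers. Combining the upper and lower bounds gives our main result.

**Corollary 4.3.** *Consider the least number of random duels sufficient to solve every instance of Assumption 2.1, with no bound on the curvature.*

*(i) If $A\ge288$ and $\Gamma\ge768$, this number is*

$$\Theta\Big(\frac{dLG\mathfrak D^3}{\epsilon^2}\Big).$$

*(ii) Restrict to objectives that are $\alpha$-strongly convex on $\mathcal X$, where $0<\alpha\le L$. If $\epsilon\le\min\{G^2/(2048\alpha),\,\alpha\mathfrak D^2/288\}$, the number is*

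$$\Theta\Big(d\,\frac L\alpha\,\frac G{\sqrt{\alpha\epsilon}}\Big).$$

**Remark 4.4.** The lower bound in (i) takes $\sqrt{|\kappa|}\,\mathfrak D$ of order $A$. After rescaling, this is a single manifold with feasible sets of growing diameter. For $d=3$ it is the matrix manifold of Section 1.2. Part (ii) shows that no random-duel method converges linearly on the whole strongly convex class once boundary minimizers are allowed.

## 5 Random Duels under Bounded Curvature

The exponent $2$ in Corollary 4.3 requires growing curvature. The next bound counts duels only, and its algorithm is not claimed to be computationally efficient.

**Theorem 5.1.** *Suppose Assumption 2.1 holds, the sectional curvature is at least $\kappa$, and $\Gamma\ge\sqrt d$. A random-duel method solves (1) with $\widetilde O(d^{5/2}\bar\zeta\Gamma)$ duels. If $\mathcal M=\mathbb R^d$, then $\widetilde O(d^{3/2}\Gamma)$ duels suffice. Here $\widetilde O$ hides powers of $\log(d\bar\zeta\Gamma)$.*

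The method uses cutting planes followed by a tournament of line searches. This follows the scheme that Sidford & Zhang (2023) used with quantum gradient estimates.

For fixed $d$ and large $A$ and $\Gamma$, Theorems 3.1, 4.2 and 5.1 give the worst-case complexity $\widetilde\Theta(\Gamma\min\{\bar\zeta,A\})$ at every curvature bound. Our last theorem shows that the extra factor $\sqrt d$ in $\mathbb R^d$ cannot be removed in general.

**Theorem 5.2.** *Let $d\ge3$, $\Gamma\ge768\sqrt d$ and $A\ge2^{d^2}$. Every random-duel method that solves all instances of Assumption 2.1 on $\mathbb R^d$ has*

$$N\ge c\,(d/\log d)^{3/2}\,\Gamma.$$

The proof hides a maximum of linear forms (Nemirovski & Yudin, 1983) behind a dominant linear term. It then uses the rectangle property of communication protocols (Kushilevitz & Nisan, 1997) to show that nearly $d^2$ informative duels are needed.

We do not claim a $d^2$ count as new in itself. Recent lower bounds for exact function values reach that order; see Richtárik & Mahran (2026) for references. As we recall it, that line of work also tracks posterior means of random linear forms. We give a full proof because we need a smooth instance with a small Lipschitz constant.

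**Remark 5.3.** Theorems 5.1 and 5.2 determine the power of $d$ when $\Gamma$ is polynomial in $d$ and $L$ is very large. If instead $L=G=\mathfrak D=1$ and $\epsilon\le2^{-d^2}$, the logarithms in Theorem 5.1 are at least polynomial in $d$. Theorem 5.2 still excludes a bound of $O(d/\epsilon)$ there. Unlike Theorem 3.1, it does not allow free selection from a list.

## 6 Conclusion

For random duels on Hadamard manifolds, $d/\epsilon^2$ is the optimal curvature-free rate for smooth convex constrained problems. Frank–Wolfe attains it with a consistent estimator, whereas averaging costs another factor $1/\epsilon$. Bounded curvature permits the rate $\widetilde O(1/\epsilon)$. The exact dimension dependence under bounded curvature remains open, even in $\mathbb R^d$ when $A$ is polynomial in $d$.

## Appendix A. Some Useful Lemmas

Information and entropy are measured in nats. We use the following known facts.

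**Lemma A.1.**

*(a) Let $u$ be uniform on the unit sphere of $\mathbb R^n$, $n\ge2$. Then $\mathbb Ee^{\langle u,v\rangle}\le e^{\|v\|^2/(2n)}$. Every odd 1-Lipschitz function $\Phi$ satisfies $\mathbb P(|\Phi(u)|\ge s)\le2e^{-cns^2}$. A cap of angular radius $\theta\le\pi/2$ has measure at most $\frac12\sin^{n-1}\theta$. For $n\ge3$, the density of $u_1$ is at most $\sqrt n/2$.*

*(b) (Haussler & Welzl, 1987.) With probability at least $1-e^{-t}$, an independent sample of $C(n+t)$ points from a distribution on $\mathbb R^n$ meets every halfspace of measure at least $1/7$.*

*(c) (Vershynin, 2012, Theorem 5.58.) There is a universal $c_0\in(0,1)$ with the following property. If an $n\times m$ matrix has independent uniform unit columns and $m\le c_0n$, its singular values lie in $[1/2,2]$ with probability at least $1-2e^{-cn}$.*

*(d) (Grünbaum, 1960.) A halfspace whose boundary contains the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

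*(e) (Rusciano, 2020.) Let $\mu$ be an absolutely continuous probability measure supported in a compact convex subset $K$ of a $d$-dimensional Hadamard manifold. There is a centerpoint $x\in K$, meaning that $\mu\{y:\langle v,\mathrm{Log}_xy\rangle<0\}\le d/(d+1)$ for all $v\in\mathrm T_x\mathcal M$.*

**Lemma A.2.** *Let $y,p\in\mathbb H_\kappa^n$. Let $e$ be the unit vector at $y$ pointing to $p$, chosen arbitrarily if $y=p$. For $r_\pm=\operatorname{dist}(\mathrm{Exp}_y(\pm v),p)$, we have $|r_+-r_-|\le2|\langle v,e\rangle|$.*

*Proof.* Put $r=\operatorname{dist}(y,p)$. We may assume $r>0$ and $v\ne0$. Convexity of the distance gives $r_++r_-\ge2r$. For $\kappa=0$, the claim follows from $|r_+^2-r_-^2|=4r|\langle v,e\rangle|$.

Otherwise rescale to $\kappa=-1$, and let $\phi$ be the angle between $v$ and $e$. The law of cosines reads

$$\cosh r_\pm=\cosh r\cosh\|v\|\mp\sinh r\sinh\|v\|\cos\phi.$$

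Dividing the difference of these identities by their sum gives

$$\tanh\frac{r_++r_-}2\,\tanh\frac{|r_+-r_-|}2=\tanh r\,\tanh\|v\|\,|\cos\phi|.$$

Hence $\tanh(|r_+-r_-|/2)\le|\cos\phi|\tanh\|v\|\le\tanh|\langle v,e\rangle|$, where the last step uses concavity. ∎

**Lemma A.3.** *Under Assumption 2.1, if $\|\operatorname{grad}f(x^*)\|\le G_*$, then every $x\in\mathcal X$ satisfies*

$$\|\operatorname{grad}f(x)\|\le G_*+\sqrt{2L\min\{f(x)-f^*,\,L\mathfrak D^2\}}.$$

*Proof.* Let $g=\operatorname{grad}f(x)$ and assume $\|g\|>G_*$. Smoothness gives $\|g\|\le G_*+L\mathfrak D$.

Optimality gives $\langle\operatorname{grad}f(x^*),\mathrm{Log}_{x^*}x\rangle\ge0$, and $\mathrm{Log}_{x^*}$ is 1-Lipschitz on a Hadamard manifold. By convexity, $f(y)\ge f^*-G_*\operatorname{dist}(x,y)$ for all $y\in\mathcal M$. Taking $y=\mathrm{Exp}_x(-tg/\|g\|)$ yields

$$f^*-G_*t\le f(x)-t\|g\|+Lt^2/2.$$

The choice $t=(\|g\|-G_*)/L$ completes the proof. ∎

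## Appendix B. Proofs of Theorems 3.1 and 3.2

### B.1 The Hard Instances

Take $n=d-1$ for Theorem 3.1 and $n=d-3$ for Theorem 3.2. In both cases $n\ge2$. Write points of $\mathbb R^{d-n}\times\mathbb H_\kappa^n$ as $(t,y)$, fix an origin $o$, and set

$$R=\frac{\mathfrak D}3,\qquad\omega=\sqrt{|\kappa|},\qquad\alpha=\frac{32\epsilon}{R^2}=\frac{288\epsilon}{\mathfrak D^2},\qquad\beta=\frac{768}\Gamma\le1.$$

Expressions involving $\omega$ are read as limits when $\omega=0$. Let $\mathcal X=[0,R]^{d-n}\times B(o,R)$, with $B$ the closed ball, and let $x_0=(0,o)$. The diameter of $\mathcal X$ is at most $\sqrt7R\le\mathfrak D$.

Define $\psi(r)=\alpha r^2/2$ for $r\le2R$ and $\psi(r)=2\alpha R(r-R)$ for $r\ge2R$. Its Lipschitz constant is $2\alpha R=\beta G/4$. For $p$ with $\operatorname{dist}(o,p)=R$, put

$$f_p(t,y)=\tfrac G2t_1+\psi(|t_1|)+\psi(\operatorname{dist}(y,p)).$$

**Admissibility.** The function $f_p$ is convex and continuously differentiable. Its derivative in $t_1$ lies in $[G/4,3G/4]$, and its gradient norm is at most $G$ everywhere.

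At distance $r\notin\{0,2R\}$ from $p$, the Hessian of the last term has eigenvalues $\psi''(r)$ and $\psi'(r)\,\omega\coth(\omega r)$. The latter is largest at $r=2R$. Both are therefore at most $\alpha\bar\zeta\le L$, so $f_p$ is $L$-smooth.

The minimizer over $\mathcal X$ is $(0,p)$, with value $0$. The quantities $\operatorname{dist}(x_0,x^*)$ and $f_p(x_0)$ do not depend on $p$. When $n=d-1$, the function is $\alpha$-strongly convex on $\mathcal X$.

**Information needed.** Draw $p$ uniformly from the sphere of radius $R$ about $o$. An $\epsilon$-optimal feasible point $(\hat t,\hat y)$ has $\operatorname{dist}(\hat y,p)\le R/4$.

Two points of the sphere within $R/4$ of a common point subtend at $o$ an angle $\theta$ with

$$\sin\frac\theta2\le q:=\frac{\sinh(\omega R/4)}{\sinh(\omega R)}\le\min\{1/4,\ e^{-3\omega R/4}\}.$$

By Lemma A.1(a), a fixed output succeeds with probability at most $e^{-\Lambda}:=\frac12(2q)^{n-1}$. We have $\Lambda\ge\log4$. Since $2q\le\sqrt q$ and $\bar\zeta\le1+\omega\mathfrak D$, we also have $\Lambda\ge c\,d\bar\zeta$. For success probability at least $2/3$, Fano's inequality gives

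$$I(p;\hat y)\ge\tfrac23\Lambda-\log2\ge\Lambda/6\ge c\,d\bar\zeta.\tag{4}$$

**Outcome of a duel.** Write $u=(s,\xi)/\|(s,\xi)\|$, where $s\in\mathbb R^{d-n}$ and $\xi\in\mathrm T_y\mathbb H_\kappa^n$ are independent standard Gaussians. Put $\nu'=\nu/\|(s,\xi)\|$.

Consider the difference of the two compared values. The terms in $t_1$ contribute a quantity with the sign of $s_1$ and magnitude at least $G\nu'|s_1|/2$. By Lemma A.2, the last term contributes at most $\beta G\nu'|\langle\xi,e\rangle|/2$ in magnitude, where $e$ points from $y$ to $p$. Hence, at every location and radius, the answer $\sigma$ satisfies

$$\sigma=\operatorname{sign}(s_1)\quad\text{whenever}\quad|s_1|>\beta|\langle\xi,e\rangle|.\tag{5}$$

### B.2 Proof of Theorem 3.1

Reveal $(s,\xi)$ to the method, and let $Z$ be the indicator of $\sigma\ne\operatorname{sign}(s_1)$. Given $p$ and the history, $\langle\xi,e\rangle$ is standard normal and independent of $s_1$. By (5),

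$$\mathbb P(Z=1\mid\text{history},s_1)\le e^{-s_1^2/(2\beta^2)}.$$

The pair $(s,\xi)$ carries no information about $p$. A Bernoulli variable of mean $a$ has entropy at most $2\sqrt a$. So the duel adds at most

$$H(Z\mid\text{history},s_1)\le\frac2{\sqrt{2\pi}}\int_{\mathbb R}e^{-s_1^2/(4\beta^2)}\,ds_1\le3\beta$$

to the information about $p$. A chosen comparison adds at most $\log2$, and the index of the best list entry adds at most $\log\ell$. The chain rule gives

$$I(p;\hat y)\le3\beta N+N'\log2+\log\ell.$$

Combining this with (4) proves the theorem. ∎

### B.3 Proof of Theorem 3.2

The exponential map, the projection and the linear subproblem all act separately on the two factors. In both algorithms, the sequence $(y_k)$ is therefore determined by the $\mathbb H_\kappa^n$-components of the vectors (2). Each such component is a function of

$$O=(\sigma\xi,\varrho),\qquad\varrho=\|s\|.$$

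Condition on $p$ and the entire past. Since $s\in\mathbb R^3$, the coordinate $s_1$ is uniform on $[-\varrho,\varrho]$ given $\varrho$. By (5),

$$\Big|\mathbb P(\sigma=1\mid\xi,\varrho)-\frac12\Big|\le\frac{\beta|\langle\xi,e\rangle|}{2\varrho}.$$

Let $Q$ be the law of $(\xi,\varrho)$, which does not depend on $p$. The density of $O$ relative to $Q$ at $(z,\varrho)$ is

$$\mathbb P(\sigma=1\mid\xi=z,\varrho)+\mathbb P(\sigma=-1\mid\xi=-z,\varrho).$$

It differs from $1$ by at most $\beta|\langle z,e\rangle|/\varrho$. Since $\mathbb E\varrho^{-2}=1$ in three dimensions, the $\chi^2$-divergence from $Q$ is at most $\beta^2$. The Kullback–Leibler divergence is no larger.

By convexity of that divergence, $I(p;O_j\mid O_1,\dots,O_{j-1})\le\beta^2$ for every duel $j$. Thus (4) gives

$$\beta^2N+\log\ell\ge c\,d\bar\zeta,$$

with $\ell=1$ for RDFW and $\ell\le N+1$ for RDNGD. This proves (i).

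For (ii), we may assume $N\le d\bar\zeta\Gamma^2$. The condition $d\bar\zeta\ge C\log\Gamma$ then makes $\log\ell$ at most half of the right-hand side. ∎

## Appendix C. Proofs of Lemma 4.1, Theorem 4.2 and Corollary 4.3

### C.1 Proof of Lemma 4.1

Assume $g\ne0$, since otherwise there is nothing to prove, and let $w=g/\|g\|$. By smoothness, a duel returns $\operatorname{sign}\langle w,u\rangle$ unless $|\langle g,u\rangle|\le L\nu/2$. By Lemma A.1(a), all $M$ answers equal these *ideal* answers except with probability

$$M\sqrt d\,L\nu/(2\|g\|).\tag{6}$$

For ideal answers, we claim that the angle $\theta$ between $\hat w$ and $w$ satisfies

$$\mathbb P\big(\theta>C(d+t)/M\big)\le e^{-t}\qquad\text{for all }t>0.\tag{7}$$

Put $a=C_1(d+t)/M$ for a large constant $C_1$. If $a>1$, then (7) is trivial with $C=\pi C_1$. So assume $a\le1$.

Up to positive scaling, $h_j=s_jw+\xi_j$, where $s_j$ is half-normal and $\xi_j$ is an independent standard Gaussian in $w^\perp$. The cone $\mathcal C$ is convex and contains $w$ but not $-w$. If $\theta>a$, it therefore contains $w+ae$ for some unit vector $e\perp w$. Then $\langle e,\xi_j\rangle>-1$ for every $j$ in $J=\{j:s_j\le a\}$. So the sample $(\xi_j)_{j\in J}$ misses a halfspace of Gaussian measure greater than $1/7$.

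Since $\mathbb P(s_j\le a)\ge a/2$, Chernoff's bound gives $|J|\ge C_1(d+t)/4$ except with probability $e^{-t}/2$. Given such a $J$, Lemma A.1(b) bounds the probability of missing a halfspace by $e^{-t}/2$. This proves (7).

Integrating (7) gives $\mathbb E\theta\le Cd/M$. The event bounded in (6) contributes an error of at most $2\|g\|$. This proves (i).

For (ii), we have $\|g\|\ge\eta/(3\mathfrak D)$, so (6) is at most $\delta/3$. For ideal answers, rotational symmetry gives $\hat w=w\cos\theta+e\sin\theta$, with $e$ uniform on the unit sphere of $w^\perp$. Put $t=\log(3/\delta)$. By (7) and Lemma A.1(a), except with probability $2\delta/3$,

$$\theta\le Cdt/M\le\pi/4,\qquad\langle e,v\rangle\le3\mathfrak D\sqrt{2t/(d-1)}.$$

On this event,

$$\frac{\langle\hat w,v\rangle}{\cos\theta}\le-\frac\eta G+\frac{C\sqrt d\,\mathfrak D\,t^{3/2}}M<0.\qquad∎$$

### C.2 Proof of Theorem 4.2

Let $\Delta_k=f(x_k)-f^*$, $g_k=\operatorname{grad}f(x_k)$ and $e_k=\big\|g_k-\|g_k\|\hat w_k\big\|$. The choice of $z_k$ and convexity give

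$$\langle g_k,\mathrm{Log}_{x_k}z_k\rangle\le\langle g_k,\mathrm{Log}_{x_k}x^*\rangle+2\mathfrak De_k\le-\Delta_k+2\mathfrak De_k.$$

By smoothness,

$$\Delta_{k+1}\le(1-s_k)\Delta_k+2s_k\mathfrak De_k+\tfrac12s_k^2L\mathfrak D^2.\tag{8}$$

We claim that

$$2\mathfrak D\,\mathbb E[e_k\mid x_k]\le\tfrac\epsilon4+\tfrac14m_k,\qquad m_k=\min\{\Delta_k,L\mathfrak D^2\}.\tag{9}$$

The term involving $\nu$ in Lemma 4.1(i) contributes $\epsilon/8$. If $M\ge Cd\Gamma$, the other term contributes at most $\epsilon/8$. If $M\ge Cd(G_*\mathfrak D/\epsilon+\sqrt A)$, Lemma A.3 bounds it by $(\epsilon+\sqrt{\epsilon m_k})/16\le\epsilon/8+m_k/4$. This proves (9).

Set $a_k=\mathbb E\Delta_k-\epsilon/3$. Since $s_0=1$, inequalities (8) and (9) give $a_1\le\frac34L\mathfrak D^2$. For $k\ge1$ they give

$$a_{k+1}\le\Big(1-\frac3{2(k+2)}\Big)a_k+\frac{2L\mathfrak D^2}{(k+2)^2}.$$

Induction yields $a_k\le4L\mathfrak D^2/(k+2)$, because $4/j-4/j^2\le4/(j+1)$. With $T=\lceil6A\rceil$, we obtain $\mathbb E\Delta_T\le\epsilon$. ∎

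The proof uses the bound $G$ only on $\mathcal X$. Inequality (8) also holds if $\hat w_k$ is replaced by a positive multiple of $\bar h_k$. For ideal answers, a multiple of order $\sqrt d$ is unbiased for $g_k/\|g_k\|$ and has variance $O(d/M)$ (Ren et al., 2026, Lemma 3.2). Taking $M=\lceil Cd\Gamma^2\rceil$ and $\nu$ small gives the upper bound $O(dA\Gamma^2)$ for RDFW listed in Table 1.

### C.3 Proof of Corollary 4.3

For (i), the lower bound is Theorem 3.1 with $\bar\zeta=A/288$. The upper bound is Theorem 4.2 at accuracy $\epsilon/3$, followed by Markov's inequality.

For the lower bound in (ii), apply Theorem 3.1 with diameter $\sqrt{288\epsilon/\alpha}\le\mathfrak D$ and $\bar\zeta=L/\alpha$. The corresponding value of $\Gamma$ is $\sqrt{288}\,G/\sqrt{\alpha\epsilon}\ge768$.

For the upper bound, strong convexity shows that every feasible point has gap at most $G^2/(2\alpha)$. Let $K=\lceil\log_2(G^2/(2\alpha\epsilon))\rceil$, and run phases $j=K,\dots,1$.

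Suppose phase $j$ starts at a point $x$ with gap at most $2^j\epsilon$. Then $x^*$ lies in $\mathcal X\cap B(x,\sqrt{2^{j+1}\epsilon/\alpha})$. Run Algorithm 1 on this set with expected error $\delta_j2^{j-1}\epsilon$, where $\delta_j=2^{-j/8}/40$. The gap falls to $2^{j-1}\epsilon$ except with probability $\delta_j$, and $\sum_j\delta_j<1/3$. The total number of duels is at most

$$C\sum_{j=1}^Kd\,\frac L{\alpha\delta_j}\,\frac G{\delta_j\sqrt{2^j\alpha\epsilon}}=O\Big(d\,\frac L\alpha\,\frac G{\sqrt{\alpha\epsilon}}\Big).\qquad∎$$

## Appendix D. Proof of Theorem 5.1

Set $\eta=\epsilon/(C\log(d\bar\zeta\Gamma))$ and $r=\eta/G\le\mathfrak D$. Let $K_0$ be the closed $r$-neighborhood of $\mathcal X$. It is compact and convex, with diameter at most $3\mathfrak D$. Every estimate below uses the parameters of Lemma 4.1(ii), with $\delta$ chosen at the end.

**Finding a good candidate.** Let $x_j\in K_0$ be a centerpoint of the uniform measure on $K_j$. In $\mathbb R^d$, use the centroid instead. Compute $\hat w_j$ at $x_j$ and set

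$$K_{j+1}=\{y\in K_j:\langle\hat w_j,\mathrm{Log}_{x_j}y\rangle<0\}.$$

Stop after $T$ cuts, or earlier if the volume becomes zero.

On $S=B(x^*,r)\subseteq K_0$ we have $f\le f^*+\eta$. Since $K_0\subseteq B(x^*,2\mathfrak D)$, the Bishop–Gromov inequality gives

$$\operatorname{vol}K_0/\operatorname{vol}S\le(2\mathfrak D/r)^de^{2d\bar\zeta}.$$

By Lemma A.1(e), some $T=O(d^2(\bar\zeta+\log(2\mathfrak D/r)))$ leaves a final set of volume at most $\operatorname{vol}S/10$. In $\mathbb R^d$, Lemma A.1(d) gives the same conclusion with $T=O(d\log(2\mathfrak D/r))$.

For the analysis, draw $y$ uniformly from $S$, independently of the run. It survives all cuts with probability at most $1/10$. If $f(x_j)>f^*+2\eta$, convexity gives $\langle\operatorname{grad}f(x_j),\mathrm{Log}_{x_j}y\rangle\le-\eta$. Such a cut removes $y$ with probability at most $\delta$. Hence some $x_j$ has $f(x_j)\le f^*+2\eta$, except with probability $1/10+T\delta$.

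**Merging two candidates.** Let $\gamma:[0,1]\to K_0$ be the geodesic joining them, and let $\phi=f\circ\gamma$. Start with $[a,b]=[0,1]$. Compute $\hat w$ at the midpoint. Move $a$ to the midpoint if $\langle\hat w,\dot\gamma\rangle<0$, and move $b$ there otherwise. Stop when $3G\mathfrak D(b-a)\le\eta$, and return $\gamma(a)$.

Apply Lemma 4.1(ii) to $\pm\dot\gamma$. Except with probability $\delta$ per step, both of the following remain true:

- either $a=0$ or $\phi'(a)<\eta$;
- either $b=1$ or $\phi'(b)>-\eta$.

Convexity then gives $\min_{[0,1]}\phi\ge\min_{[a,b]}\phi-\eta\ge\phi(a)-2\eta$.

**Output.** Merge the candidates along a balanced binary tree, and project the result onto $\mathcal X$. The projection costs at most $Gr=\eta$. The final gap is at most $(3+2\lceil\log_2T\rceil)\eta\le\epsilon$.

The method computes at most $T'=O(T\log(2\mathfrak D/r))$ estimates. With $\delta=1/(10T')$, it fails with probability at most $1/5$. Since $\Gamma\ge\sqrt d$, each estimate uses $\widetilde O(\sqrt d\,\Gamma)$ duels. Both bounds follow. ∎

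## Appendix E. Proof of Theorem 5.2

For $d$ below any universal constant, the claim follows from Theorem 3.1 with $\kappa=0$. We therefore assume that $d$ is large. Rescale so that $\mathfrak D=3$, and put $n=d-1$ and $m=\lfloor c_0n\rfloor$.

Draw $v_1,\dots,v_m$ uniformly from the unit sphere of $\mathbb R^n$. Draw $b_1,\dots,b_m$ uniformly from $[0,b]$, where $b=1/(12\sqrt m)$. All these variables are independent. Define

$$g(y)=\max_i\{\langle v_i,y\rangle+b_i\},\qquad S=\sum_iv_i.$$

**Lemma E.1.** *Suppose a procedure adaptively asks whether $g(y^+)+a>g(y^-)$, for $y^\pm$ and $a$ of its choice. Suppose it asks at most $J$ questions in expectation and outputs $\hat y$ with $\|\hat y\|\le1$. Then*

$$\mathbb E\langle S,\hat y\rangle^2\le\frac{24J\log(em)}n+5.$$

*Proof.* Give $(v_i,b_i)$ to player $i$. We answer the questions by a protocol with public randomness. In each round, every player announces at most one bit, determined by its own input and the public history. The posterior then remains a product measure. Each factor is the prior conditioned on an event of positive probability.

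*Finding a maximum.* Suppose some of the players hold numbers $\xi_i$ with atomless posterior laws. Publicly draw independent copies $\xi_i'$ from these laws. Each of these players announces whether $\xi_i>\max_j\xi_j'$. If exactly one says yes, that player holds the maximum. Otherwise repeat with the updated posterior.

Given the unordered pairs $\{\xi_i,\xi_i'\}$, the primes are assigned by independent fair coins. Exactly one player says yes when the largest number is unprimed and the second largest is primed. This has probability at least $1/4$.

At least $j$ players say yes with probability at most $2^{-j}$, so the expected number of yes answers is at most $1$. By concavity, the announcements of one round have entropy at most $\log(em)$. The expected total conditional entropy of the subroutine is thus at most $4\log(em)$.

*Answering a question.* Use the subroutine to find the maximizing index at $y^+$, and then at $y^-$. The offsets $b_i$ make all the required laws atomless. If the two indices coincide, that player announces the answer. Otherwise apply the subroutine to $g(y^+)+a$ and $g(y^-)$, which are held by different players.

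Consequently the entire transcript $\Pi$ carries information

$$I\le12J\log(em)$$

about the inputs.

*Bounding the correlation.* Let $\mu_i=\mathbb E[v_i\mid\Pi]$. In each round, the increments of the players' posterior means are conditionally independent and centered. Hence $\mathbb E\langle\mu_i,\mu_j\rangle=0$ for $i\ne j$. The random length of the protocol is handled by bounded convergence.

Lemma A.1(a) and the variational formula for relative entropy give $\|\mu_i\|^2\le(2/n)\,\mathrm{KL}_i$, where $\mathrm{KL}_i$ compares player $i$'s posterior with its prior. For product posteriors, $\sum_i\mathbb E\,\mathrm{KL}_i=I$. Therefore

$$\mathbb E\Big\|\sum_i\mu_i\Big\|^2=\sum_i\mathbb E\|\mu_i\|^2\le\frac{2I}n.$$

Let $V$ be the matrix with columns $v_i$. The output is determined by $\Pi$, so conditional independence and Lemma A.1(c) give

$$\mathbb E\operatorname{Var}(\langle S,\hat y\rangle\mid\Pi)\le\mathbb E\sum_i\langle v_i,\hat y\rangle^2\le\mathbb E\|V\|_{\mathrm{op}}^2\le4+2me^{-cn}\le5.$$

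Adding the last two bounds proves the lemma. ∎

**The smooth instance.** Let $\varsigma=2^{-d^2/2}$, and let

$$g_\varsigma(y)=\min_z\Big\{g(z)+\frac{\|z-y\|^2}{2\varsigma}\Big\}$$

be the Moreau envelope. It is convex, 1-Lipschitz and $(1/\varsigma)$-smooth, and $g-\varsigma/2\le g_\varsigma\le g$. If piece $i$ exceeds all others at $y$ by at least $2\varsigma$, then taking $z=y-\varsigma v_i$ shows that

$$g_\varsigma(y)=g(y)-\varsigma/2.\tag{10}$$

Set

$$\mathcal X=[0,1]\times B(0,1),\qquad f(t,y)=\tfrac G2\big(t+\beta g_\varsigma(y)\big),\qquad\beta=\frac{72\sqrt m}\Gamma\le1.$$

Then $G\beta/2=\epsilon/b$, and the gradient norm is at most $G$. The smoothness constant is at most $12\sqrt m\,\epsilon\,2^{d^2/2}$. This is at most $L$ because $9L/\epsilon=A\ge2^{d^2}$. So Assumption 2.1 holds.

On the event of Lemma A.1(c), the convex hull of the $v_i$ is at distance at least $1/(2\sqrt m)=6b$ from the origin. Hence $\min_{\|y\|\le1}g(y)\le-5b$. An $\epsilon$-optimal output then has $g(\hat y)\le-5b+b+\varsigma/2\le-3b$. Since $g(\hat y)\ge\langle S,\hat y\rangle/m$, this implies

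$$\langle S,\hat y\rangle\le-\sqrt m/4.\tag{11}$$

**Discarding uninformative duels.** Let $\lambda=C\sqrt{\log d}$, and suppose for a contradiction that

$$J:=N\beta\lambda\le c_1d^2/\log d\tag{12}$$

for a sufficiently small constant $c_1$.

Draw the method's random seed and all $N$ directions $u=(s,\xi)\in\mathbb R\times\mathbb R^n$ in advance. Call a duel *close* if $|s|\le\beta\lambda/\sqrt d$. By Lemma A.1(a), the expected number of close duels is at most $J$.

Define a simulated run as follows. A close duel is answered using $g$ in place of $g_\varsigma$. Every other duel is answered by $\operatorname{sign}(s)$. This run is a procedure covered by Lemma E.1. We show that it equals the real run with probability at least $0.9$.

First consider a duel of the simulated run that is not close. Its location $(t,y)$ and radius $\nu$ are independent of its direction. Its real answer differs from $\operatorname{sign}(s)$ only if

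$$\Big|\frac{g_\varsigma(y+\nu\xi)-g_\varsigma(y-\nu\xi)}{2\nu}\Big|\ge\frac{|s|}\beta.$$

The quotient on the left is odd and 1-Lipschitz in $\xi$. Given $s$, the vector $\xi$ is uniform on a sphere of radius at most $1$. By Lemma A.1(a), the probability that a given duel is not close and is answered differently is at most

$$2\beta\int_\lambda^\infty e^{-cz^2}\,dz\le\beta d^{-3}.$$

By (12), the sum over all duels is at most $0.01$.

Now consider the close duels. By (12) and Markov's inequality, there are at most $d^2/4$ of them with probability at least $0.99$. Fix the seed and the directions on this event. The simulated run branches only at close duels. All possible endpoints of these duels therefore lie in a set of at most $2^{1+d^2/4}$ points that does not depend on the $v_i$ or $b_i$.

At each such point, the random offsets put some two pieces within $2\varsigma$ of each other with probability at most $2m^2\varsigma/b$. The union bound over all these points is at most $0.01$ for large $d$. Outside that event, (10) shows that every close duel receives its real answer.

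**Conclusion.** The real run succeeds with probability at least $2/3$. Hence the simulated output satisfies (11) with probability at least $1/2$. Lemma E.1 gives

$$\frac m{32}\le\frac{24J\log(em)}n+5.$$

For large $d$ and small $c_1$, this contradicts (12). Therefore

$$N\ge\frac{c_1d^2}{\beta\lambda\log d}\ge c\,(d/\log d)^{3/2}\,\Gamma.\qquad∎$$
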